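# A short convergence proof for scaled cuts in two-stage mixed-integer recourse models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van der Laan and Romeijnders proved that repeatedly taking the scaled cut closure of a convex polyhedral lower bound yields, in the uniform limit, the convex envelope of the expected second-stage cost function. We give a short, direct proof under their assumptions: finitely many scenarios, a bounded first-stage region, finite second-stage costs, and rational data. Like theirs, it covers initial functions that are not lower bounds. The idea is to compare the iterates with a strongly convex function just below the limit. One explicit cut at each point shows that the shortfall from this function decays geometrically. No analysis of fixed points or extreme points is needed. An example shows that the distance to the limit itself can be exactly $1/(2k+1)$ after $k$ rounds.

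**Keywords:** stochastic programming, mixed-integer recourse, scaled cuts, convex envelope

## 1 Introduction

Benders' decomposition approximates the expected second-stage cost function $Q$ of a recourse model from below by linear cuts. For mixed-integer recourse (MIR) models, averaging linear cuts for the individual scenarios may leave a gap, because an average of convex envelopes can be smaller than the convex envelope of the average. Van der Laan and Romeijnders (2021, 2024) remove this gap with *scaled cuts*, which feed the current approximation of $Q$ back into the scenario subproblems. Their main theorem states that, starting from a convex polyhedral function $\phi_0$, the repeated scaled cut closures $\phi_k$ converge uniformly to the convex envelope of $\max\{\phi_0,Q\}$.

Their proof is indirect. It shows that the iterates tend to a fixed point of an operator on continuous functions, and identifies this fixed point through the extreme points of its epigraph. We instead estimate the iterates themselves. We lower the intended limit slightly to obtain a strongly convex function $g$. Strong convexity supplies each scenario subproblem with a quadratic penalty. When this penalty is large enough, an explicit scaled cut removes a fixed fraction of the shortfall of $\phi_k$ from $g$.

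Under the assumptions of the original theorem, listed in Section 2.1, we contribute the following.

- We prove the theorem from one inequality for scaled cuts and one compactness argument. The uniform error estimate comes directly from an induction.
- We show that cuts with the same slope and multiplier in all scenarios suffice.
- We give an instance on which convergence is neither finite nor geometric.

Section 2 states the model and the theorem, and discusses earlier work. Section 3 contains the proof, Section 4 the example, and Section 5 concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and abbreviate lower semi-continuous to lsc. The convex envelope $\mathrm{co}(F)$ is the largest convex function majorized by $F$.

## 2 Problem Description and Literature Review

### 2.1 Problem Description

The MIR model is to minimize $c^\top x+Q(x)$ over $X:=\{x\in\mathbb Z_+^{p_1}\times\mathbb R_+^{n_1-p_1}: Ax=b\}$, where $Q(x):=\mathbb E_\omega v_\omega(x)$ and

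$$v_\omega(x):=\min_y\{q_\omega^\top y:\ W_\omega y=h_\omega-T_\omega x,\ y\in\mathbb Z_+^{p_2}\times\mathbb R_+^{n_2-p_2}\},\qquad x\in X. \tag{1}$$

Outside $X$ we set $v_\omega=Q=\infty$, and we write $\bar X:=\mathrm{conv}(X)$. We adopt the assumptions of van der Laan and Romeijnders (2021).

- (A1) Each $v_\omega$ is finite on $X$.
- (A2) The random vector $\omega$ has finite support $\Omega$.
- (A3) The set $X$ is bounded and not empty.
- (A4) The data $A$, $b$, $W_\omega$ and the scenario probabilities are rational.

We use three standard facts, which also enter the original proof. They do not involve scaled cuts, and the appendix justifies them.

- (F1) The set $X$ is compact, $\bar X$ is a polytope, and each $v_\omega$ is lsc on $X$.
- (F2) A continuous convex function on $\bar X$ is the supremum of its affine minorants.
- (F3) If $F$ is finite and lsc on $X$, and $F=\infty$ on $\bar X\setminus X$, then $\mathrm{co}(F)$ is finite and continuous on $\bar X$.

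### 2.2 Scaled Cuts

**Definition 1** (van der Laan and Romeijnders 2021)**.** For $\phi:\bar X\to\mathbb R$, let

$$\Pi_\omega(\phi):=\{(\alpha,\beta,\tau):\ \tau\ge0,\ \ v_\omega(x)+\tau\phi(x)\ge\alpha-\beta^\top x\ \ \forall x\in X\}.$$

Each choice of $(\alpha_\omega,\beta_\omega,\tau_\omega)\in\Pi_\omega(\phi)$, $\omega\in\Omega$, gives a *scaled cut*, namely the affine function

$$x\mapsto\frac{\mathbb E_\omega\alpha_\omega-\mathbb E_\omega\beta_\omega^\top x}{1+\mathbb E_\omega\tau_\omega}. \tag{2}$$

The *scaled cut closure* $\mathrm{SCC}(\phi)$ is the pointwise supremum on $\bar X$ of all scaled cuts.

The original definition is stated for rational convex polyhedral $\phi$. The formula makes sense without this restriction, so we need not know that the closure preserves polyhedrality.

**Theorem 1** (van der Laan and Romeijnders 2021, Theorem 1)**.** *Assume (A1)–(A4). Let $\phi_0:\bar X\to\mathbb R$ be convex and continuous, for instance rational convex polyhedral, and let $\phi_{k+1}=\mathrm{SCC}(\phi_k)$ for $k\ge0$. Then $\phi_k\to\mathrm{co}(\max\{\phi_0,Q\})$ uniformly on $\bar X$. If $\phi_0\le Q$ on $X$, the limit is $\mathrm{co}(Q)$.*

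*Proof.* See Section 3. □

### 2.3 Earlier Work

The closest work is the proof in Section 5 and the appendix of van der Laan and Romeijnders (2021). It bounds the iterates and shows that they increase (their Lemma 8). It then uses Dini's theorem and the continuity of the closure operator to obtain a fixed point (Lemma 9 and Proposition 2). Finally, it studies lifted convex envelopes at the extreme points of the epigraph of this fixed point, and extends the conclusion to all points by Carathéodory's theorem (Lemma 10 and Proposition 3). We keep only the elementary bounds from their Lemma 8, which we reprove in Step 1 below.

Romeijnders and van der Laan (2024) extend the convergence result to multistage models and inexact cuts, which we do not treat. Our comparison is with the January 2021 text; we have not examined the proofs in the journal version or in the multistage paper.

Our tools are classical. Quadratic penalization gives the envelope of Moreau (1965), and Lemma 2 below is the usual compactness argument for penalty methods. Lemma 1 uses that $\|x\|^2-\|x-z\|^2$ is affine in $x$, the identity behind proximal hulls (Rockafellar and Wets 2009, Chapter 1). Ahmed et al. (2022) use norm penalties to build non-convex cuts for mixed-integer value functions, whereas our penalty occurs only in the analysis.

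Repeated convexification has also been studied for sets, for example by Averkov (2011). Closest in spirit are Kojima and Tunçel (2000), who use spherical functions to prove that successive convex relaxations converge to a convex hull, and Kojima and Takeda (2001), who bound the number of rounds. Our contribution is the use of a quadratic comparison function to obtain a direct recursion for scaled cuts.

## 3 Proof of Convergence

For $\lambda\ge0$ and $z\in\bar X$, define

$$v_\omega^\lambda(z):=\min_{x\in X}\{v_\omega(x)+\lambda\|x-z\|^2\},\qquad Q^\lambda(z):=\mathbb E_\omega v_\omega^\lambda(z).$$

The minima are finite and attained, by (A1) and (F1). Section 3.1 gives two properties of $Q^\lambda$, and Section 3.2 combines them.

### 3.1 Quadratic Penalties

The first lemma shows that the closure moves a strongly convex lower bound on $\phi$ towards $Q^\lambda$.

**Lemma 1.** *Let $g=\psi+\varepsilon\|\cdot\|^2$, where $\psi:\bar X\to\mathbb R$ is convex and continuous and $\varepsilon\ge0$. If $\phi:\bar X\to\mathbb R$ satisfies $\phi\ge g$ on $X$, then for every $\tau\ge0$,*

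$$\mathrm{SCC}(\phi)\ \ge\ \frac{Q^{\tau\varepsilon}+\tau g}{1+\tau}\qquad\text{on }\bar X.$$

*Proof.* Fix $z\in\bar X$ and an affine minorant $\ell$ of $\psi$. The function

$$a(x):=\ell(x)+\varepsilon\|x\|^2-\varepsilon\|x-z\|^2$$

is affine. For $x\in X$ we have $\phi(x)\ge a(x)+\varepsilon\|x-z\|^2$, and hence

$$v_\omega(x)+\tau\phi(x)\ \ge\ v_\omega(x)+\tau\varepsilon\|x-z\|^2+\tau a(x)\ \ge\ v_\omega^{\tau\varepsilon}(z)+\tau a(x).$$

The right-hand side is affine in $x$, so it defines an element of $\Pi_\omega(\phi)$ with multiplier $\tau$. Evaluating the resulting scaled cut at $z$ gives

$$\mathrm{SCC}(\phi)(z)\ \ge\ \frac{Q^{\tau\varepsilon}(z)+\tau\big(\ell(z)+\varepsilon\|z\|^2\big)}{1+\tau}.$$

Take the supremum over $\ell$ and use (F2). □

The second lemma shows that $Q^\lambda$ can stand in for $Q$ when there is some slack.

**Lemma 2.** *Let $\phi_0,g:\bar X\to\mathbb R$ be continuous, with $g<\max\{\phi_0,Q\}$ on $X$. Then there is a $\lambda>0$ such that $g<\max\{\phi_0,Q^\lambda\}$ on $\bar X$.*

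*Proof.* For $\lambda=1,2,\dots$, let $K_\lambda$ be the set of $(z,(x_\omega)_{\omega\in\Omega})\in\bar X\times X^\Omega$ satisfying

$$\phi_0(z)\le g(z)\qquad\text{and}\qquad\mathbb E_\omega\big[v_\omega(x_\omega)+\lambda\|x_\omega-z\|^2\big]\le g(z).$$

These sets decrease with $\lambda$, and they are compact by (A2) and (F1). A point lying in all of them has $x_\omega=z$ for every $\omega\in\Omega$. Then $z\in X$ and $\max\{\phi_0(z),Q(z)\}\le g(z)$, contrary to the hypothesis. Hence some $K_\lambda$ is empty. Choosing each $x_\omega$ to attain $v_\omega^\lambda(z)$, we see that no $z\in\bar X$ has both $\phi_0(z)\le g(z)$ and $Q^\lambda(z)\le g(z)$. □

### 3.2 Uniform Convergence

*Proof of Theorem 1.* Let $F:=\max\{\phi_0,Q\}$ and $f:=\mathrm{co}(F)$. By (F1) and (F3), $f$ is finite and continuous on $\bar X$.

*Step 1: $\phi_0\le\phi_k\le f$ on $\bar X$ for all $k$.* This holds for $k=0$, because $\phi_0$ is a convex minorant of $F$. Suppose it holds for $k$. The coefficients of any scaled cut for $\phi_k$ satisfy

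$$\mathbb E_\omega\alpha_\omega-\mathbb E_\omega\beta_\omega^\top x\ \le\ Q(x)+(\mathbb E_\omega\tau_\omega)\,\phi_k(x)\ \le\ (1+\mathbb E_\omega\tau_\omega)F(x),\qquad x\in X.$$

Thus every scaled cut is an affine minorant of $F$, and $\phi_{k+1}\le f$. Lemma 1 with $g=\phi_0$ and $\varepsilon=0$ gives $\phi_{k+1}\ge(Q^0+\tau\phi_0)/(1+\tau)$. Letting $\tau\to\infty$ yields $\phi_{k+1}\ge\phi_0$.

*Step 2: geometric decay.* Fix $R>\max_{x\in\bar X}\|x\|$, and let $D:=\max_{\bar X}(f-\phi_0)$. Given $\varepsilon>0$, put

$$g(x):=f(x)+\varepsilon(\|x\|^2-R^2).$$

Then $f-\varepsilon R^2\le g<f\le F$. Take $\lambda$ from Lemma 2, and set $\tau:=\lambda/\varepsilon$ and $\delta_k:=D\,(\tau/(1+\tau))^k$. We claim that

$$\phi_k\ \ge\ g-\delta_k\qquad\text{on }\bar X. \tag{3}$$

For $k=0$, this follows from $\phi_0\ge f-D$. Suppose that (3) holds for $k$, and let $z\in\bar X$. If $\phi_0(z)>g(z)$, then $\phi_{k+1}(z)>g(z)$ by Step 1. Otherwise $Q^\lambda(z)>g(z)$, and Lemma 1, applied to the lower bound $g-\delta_k$, gives

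$$\phi_{k+1}(z)\ \ge\ \frac{g(z)+\tau\,(g(z)-\delta_k)}{1+\tau}\ =\ g(z)-\delta_{k+1}.$$

This proves (3). Together with Step 1, it gives

$$0\ \le\ f-\phi_k\ \le\ \varepsilon R^2+D\Big(\frac{\tau}{1+\tau}\Big)^k\qquad\text{on }\bar X. \tag{4}$$

Letting first $k\to\infty$ and then $\varepsilon\to0$ proves uniform convergence. If $\phi_0\le Q$ on $X$, then $F=Q$, so the limit is $\mathrm{co}(Q)$. □

**Remark 1.** In the cuts of Lemma 1, only the intercept $\alpha_\omega$ depends on the scenario. The upper bound in Step 1 holds for any subfamily of scaled cuts. Therefore Theorem 1 and (4) remain true if the closure is taken only over those cuts (2) in which $\beta_\omega$ and $\tau_\omega$ do not depend on $\omega$.

## 4 Speed of Convergence

The multiplier $\tau$ in (4) depends on $\varepsilon$, so (4) does not assert geometric convergence to $f$. The following example shows that such convergence can fail, even for the full closure.

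**Example 1.** Let $X=[-1,1]$, with two equally likely scenarios:

$$\begin{aligned}
v_1(x)&=\min\{s:\ s\ge x,\ s\ge-x\}=|x|,\\
v_2(x)&=\min\{-s:\ 0\le s\le x+2u,\ \ s\le2-2u-x,\ \ u\in\{0,1\}\}=-|x|.
\end{aligned}$$

Shifting $x$ and adding slack variables puts this instance in the form (1), and (A1)–(A4) hold. Here $Q=0$ on $X$.

Let $\phi(x)=\delta(|x|-1)$ with $\delta>0$, and put $\delta':=1/(2+1/\delta)$. We show that $\mathrm{SCC}(\phi)(x)=\delta'(|x|-1)$. The scaled cuts are the functions

$$\ell=\frac{a_1+a_2}{2+\tau_1+\tau_2},\qquad \tau_i\ge0,\quad a_i\text{ affine},\quad a_i\le v_i+\tau_i\phi\ \text{ on }X.$$

Taking $\tau_1=0$, $a_1(x)=\pm x$, $\tau_2=1/\delta$ and $a_2=-1$ gives the two cuts $\delta'(\pm x-1)$.

Conversely, every scaled cut has $\ell(\pm1)\le0$. Evaluating the constraints at $0$ gives $a_i(0)\le-\tau_i\delta$, and averaging the second constraint over $x=\pm1$ gives $a_2(0)\le-1$. Let $N:=\tau_1\delta+\max\{1,\tau_2\delta\}$. Then

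$$a_1(0)+a_2(0)\le-N\qquad\text{and}\qquad 2+\tau_1+\tau_2\le2N+N/\delta,$$

so $\ell(0)\le-\delta'$. Since $\ell$ is affine, $\ell(x)\le\delta'(|x|-1)$ on $X$.

Starting from $\phi_0(x)=|x|-1$, we obtain $\phi_k(x)=(|x|-1)/(2k+1)$. The uniform error is thus exactly $1/(2k+1)$. ◇

## 5 Conclusion

Under (A1)–(A4), the convergence of repeated scaled cut closures follows from a scalar recursion for the shortfall from a strongly convex comparison function. The same argument covers invalid initial bounds and the points of $\bar X\setminus X$, and it gives uniformity directly.

One direction for further work is to find the worst-case rate for MIR models, which by Example 1 is no faster than order $1/k$. Another is to adapt the argument to algorithms that add one cut per iteration, and to multistage models.

## Appendix

We justify the standard facts of Section 2.1.

*Proof of (F1).* By (A3), the integer components of $x\in X$ take finitely many values. So $X$ is a finite union of polytopes, which gives the first two claims.

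For lower semi-continuity we use the rounding argument of Meyer (1974). Fix $\omega$ and drop it from the notation. Since $W$ is rational, the cone $C=\{r\ge0:Wr=0\}$ is generated by finitely many integer vectors $r^j$, and (A1) forces $q^\top r^j\ge0$. By the Minkowski–Weyl theorem,

$$\{(x,y)\in\bar X\times\mathbb R_+^{n_2}:\ Tx+Wy=h\}=P+(\{0\}\times C)$$

for some polytope $P$. Hence any $y$ feasible in (1) can be written as $y^0+\sum_j\mu_jr^j$, with $(x,y^0)\in P$ and $\mu_j\ge0$. Replacing each $\mu_j$ by its fractional part preserves feasibility, including integrality, and does not raise the cost. We may therefore confine $y$ to a compact box that does not depend on $x$. Each set $\{x\in X:v(x)\le t\}$ is then the projection of a compact set, and so it is closed. □

*Proof of (F2) and (F3).* Extend the functions by $\infty$ outside $\bar X$. Fact (F2) is a case of the theorem that a proper lsc convex function is the supremum of its affine minorants (Rockafellar 1970, Theorem 12.1).

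In (F3), the function $F$ is proper and lsc, and it is coercive because its domain $X$ is compact. The convex envelope of a proper, lsc, coercive function is proper and lsc, and its domain is the convex hull of the original domain (Rockafellar and Wets 2009, Corollary 3.47). A convex function that is finite on a polytope is upper semi-continuous relative to that polytope (Rockafellar 1970, Theorem 10.2). Hence $\mathrm{co}(F)$ is finite and continuous on $\bar X$. □
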